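# A Sharp Recovery Threshold for Spiked Tensor Rings via Planar Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a tensor ring of order $k\ge3$ and bond dimension $m$ from $N$ entries observed in Gaussian noise, at signal strength $\lambda=\tau N^{1/4}$. For $m=1$ this is tensor PCA, where unfolding has its threshold at $\tau=1$. We assume that $m^2$ is negligible compared with the shortest axis; the axis lengths are otherwise unrelated. We identify a transition at
$$\tau_k=\big((k-2)^{k-2}/(k-1)^k\big)^{1/4},\qquad \tau_3=8^{-1/4}.$$
For known $\tau>\tau_k$ and nearly orthonormal factors, a polynomial-time algorithm recovers the signal subspaces with vanishing error, except possibly along one very long axis. For $\tau<\tau_k$, Gaussian factors and $m\to\infty$, polynomials of degree up to a small multiple of $m^2$ have vanishing correlation with these subspaces, and we determine its exact asymptotics. The number $\tau_k^{-4}$ is the growth constant of a family of planar maps. Both results derive from one power series, which gives recovery guarantees and low-degree lower bounds for every known core with flat unfolding spectra.

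## 1 Introduction

Multi-way data are often modeled as a structured tensor observed in noise. We consider data of dimensions $n_1\times\cdots\times n_k$,
$$X=\lambda S+Z,\qquad S=\mathcal C\times_1U_1\cdots\times_kU_k,\qquad \lambda=\tau N^{1/4},\tag{1}$$
where $N=n_1\cdots n_k$. The *core* $\mathcal C\in(\mathbb R^r)^{\otimes k}$ specifies the structure, the *factors* $U_j\in\mathbb R^{n_j\times r}$ are unknown, and $Z$ has independent standard Gaussian entries. The case $r=1$ is the spiked tensor model of Montanari and Richard [20].

Our main example is the *tensor ring* [26], also called a periodic matrix product state. Here $r=m^2$, row $i$ of $U_j$ is read as an $m\times m$ matrix $U_{j,i}$, and
$$S_{i_1,\ldots,i_k}=m^{-(k-2)/2}\operatorname{tr}(U_{1,i_1}U_{2,i_2}\cdots U_{k,i_k}).\tag{2}$$
For $k=3$, the core is the normalized matrix multiplication tensor.

For $r=1$, Donoho and Feldman [5], extending Ben Arous, Huang and Huang [1], located the threshold of unfolding at $\tau=1$ for tensors of general shape. They found the same threshold for the partial tracing method of Hopkins et al. [10], and showed that recursive unfolding turns partial recovery into exact recovery.

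This agreement raises the question of whether efficient recovery itself has a sharp threshold. For symmetric rank-one signals, it has none at this scale. Building on the Kikuchi hierarchy [24], Kothari and Xu [12] reach every fixed $\tau>0$ in polynomial time, as does Li [17] by subgraph counting. Lower bounds show a corresponding smooth tradeoff [7, 13, 14]. For higher rank, Zhang and Xia [25] give guarantees up to constants, and Lebeau, Chatelain and Couillet [15] give a sharp analysis of unfolding at fixed rank.

### 1.1 Contributions

We show that a sharp threshold emerges for tensor rings as the bond dimension grows, subject to $m^2=o(n_1)$. It lies strictly below one:
$$\tau_k=g_k^{-1/4},\qquad g_k=\frac{(k-1)^k}{(k-2)^{k-2}}.\tag{3}$$
Thus $\tau_3\approx0.595$, $\tau_4=\sqrt2/3\approx0.471$, and $\tau_k\sim(ek^2)^{-1/4}$.

Above $\tau_k$, we obtain exact recovery in time $N^{C}$, where $C$ depends on $k$ and $\tau$ but not on $m$ (Theorem 4.1; the longest axis requires $n_k^2=o(N)$). Below $\tau_k$, with Gaussian factors and $m\to\infty$, we compute the optimal performance of polynomials of degree up to $cm^2$ (Theorem 4.2).

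The transition is abrupt. For $k=3$ and every $\tau<\tau_3$, these polynomials asymptotically improve the squared correlation of an estimator that ignores the data by a factor of at most $5/4$.

The proofs rest on two theorems for general cores satisfying (A2) below. We attach to the core a power series indexed by its contractions with copies of itself. Divergence of the series gives an algorithm for partial recovery (Theorem 2.1). Its partial sums bound all polynomial estimators, and the bound is attained at each fixed degree (Theorem 3.1). For rings, the series counts maps on surfaces, weighted by genus. A count that is uniform in the genus (Lemma 1.2) makes the two theorems meet.

Our lower bound is a theorem about polynomials. Reading it as hardness for all polynomial-time algorithms relies on the low-degree heuristic [14, 22] and calls for $m^2\gg\log N$. The obstruction is not statistical: for $n\times n\times n$ tensors with $r^2=O(n)$, maximum likelihood succeeds once $\lambda\gg\sqrt n$ [25].

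### 1.2 Assumptions and Notation

For $\emptyset\ne J\subsetneq[k]$, let $\mathrm{Mat}_J(T)$ be the unfolding of $T$ whose columns are indexed by the axes in $J$. Write $\mathrm{Mat}_j=\mathrm{Mat}_{\{j\}}$ and
$$\|T\|_{\mathrm u}=\max_J\|\mathrm{Mat}_J(T)\|_2 .$$
The symbol $\times_jW$ denotes multiplication of axis $j$ by the matrix $W$. We assume the following.

**(A1)** The order $k\ge3$ and the strength $\tau>0$ are fixed, $n_1\le\cdots\le n_k$, and $r/n_1\to0$ as $n_1\to\infty$.

**(A2)** The core is *flat*: each $\mathrm{Mat}_j(\mathcal C)$ has orthonormal columns, and $\|\mathcal C\|_{\mathrm u}\le1$.

**(A3)** Either the factors are deterministic with $\max_j\|U_j^\top U_j-I\|_2\to0$, or they are *Gaussian*, with independent $\mathcal N(0,1/n_j)$ entries.

Gaussian factors satisfy the convergence in (A3) in every $L^p$, $p<\infty$. Ring cores satisfy (A2), since an unfolding that cuts $c\ge2$ bonds has $m^c$ nonzero singular values, all equal to $m^{1-c/2}$. Algorithms may be randomized, and they know $\tau$ and $\mathcal C$. For a ring, knowing $\mathcal C$ means knowing $m$.

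Let $P_j$ be the projector onto the column space of $U_j$. A rank-$r$ projector $\hat P$ *partially recovers* $P_j$ if, for some constant $c>0$, $\operatorname{tr}(P_j\hat P)\ge cr$ with probability tending to one. It *exactly recovers* $P_j$ if $\|\hat P-P_j\|_2\to0$ in probability. We write $\Pi_r(Y)$ for the projector onto the first $r$ left singular vectors of $Y$.

### 1.3 Colored Graphs

A *colored graph* $G$ is a connected multigraph on $2d$ vertices whose edges form $k$ perfect matchings, colored $1,\ldots,k$, with one vertex distinguished as the root. We write $d=d(G)$. Graphs are identified under isomorphisms preserving the colors and the root. By connectedness, they have no nontrivial automorphisms.

A *face of type $j$* is a cycle alternating between colors $j$ and $j+1$, taken modulo $k$. Attaching a disk to each face produces a closed surface $\Sigma_G$, possibly non-orientable. If there are $f$ faces, its Euler genus is
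$$h(G)=2+(k-2)d-f.\tag{4}$$
We call $G$ *planar* if $h(G)=0$. Let $b_{d,h}$ count colored graphs with $2d$ vertices and genus $h$.

**Lemma 1.1** (Tutte [23] for $k=3$; Bousquet-Mélou and Schaeffer [2]). *For $d\ge1$,*
$$b_{d,0}=\frac{k(k-1)^{d-1}}{((k-2)d+1)((k-2)d+2)}\binom{(k-1)d}{d}.$$
*In particular, $b_{d,0}\le g_k^d$ and $b_{d,0}\asymp d^{-5/2}g_k^d$.*

In [2], this number multiplied by $(d-1)!$ counts transitive $k$-tuples of permutations of $[d]$ with product the identity and $(k-2)d+2$ cycles in total. To translate, note that a planar colored graph is bipartite, according to whether the colors at a vertex run clockwise. Label the root's side by $[d]$, with the root first. Following color $j$ and then color $j+1$ defines the $j$-th permutation.

We need the following extension, with the correct exponential rate in $d$ at every genus.

**Lemma 1.2.** *For each $\varepsilon>0$ there is $K=K(k,\varepsilon)$ such that, for all $d\ge1$ and $h\ge0$,*
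$$b_{d,h}\le4(g_k+\varepsilon)^d(Kd)^h .$$

The appendix contains the proofs of this lemma and of all theorems.

## 2 Network Tracing

Matrices formed by contracting copies of a tensor appear in [10, 19, 21]. Kunisky, Moore and Wein [13] showed that suitably centered contractions are nearly orthogonal. We use such matrices as *weights* in a partial trace. It then suffices to control low moments of contractions of bounded size.

Fix a colored graph $G$, an axis $j$ and a tensor $T$. Place a copy of $T$ at each vertex, and let every edge of color $l$ contract axis $l$ of its two endpoints. Cut the color-$j$ edge at the root, which we call the *root edge*. The result is a square matrix $M_{G,j}(T)$, whose row index is at the root.

We also admit the empty graph, with $d=h=0$ and $M_{\emptyset,j}=I$. Let $\mathcal G_D$ contain the graphs with at most $2\lfloor D/2\rfloor$ vertices, including the empty one. Define
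$$t_G=\frac1r\operatorname{tr}M_{G,j}(\mathcal C),\qquad \Phi_D(\tau)=\sum_{G\in\mathcal G_D}\tau^{4d(G)}t_G^2.\tag{5}$$
The number $t_G$ does not depend on $j$.

The two-vertex graph gives $\mathrm{Mat}_j(T)^\top\mathrm{Mat}_j(T)$, and chains of it give the powers of this matrix. Chains contribute $\sum_d\tau^{4d}$ to (5), a series whose radius of convergence is the unfolding threshold $\tau=1$. The remaining graphs carry additional signal.

To remove the bias due to noise, let $\widetilde Z$ be an independent copy of $Z$ and set
$$H_{G,j}(X)=N^{-d(G)/2}\,\mathbf E_{\widetilde Z}\,M_{G,j}(X+\sqrt{-1}\,\widetilde Z),\qquad W_j(X;\tau)=\sum_{G\in\mathcal G_D}\tau^{2d(G)}t_G\,H_{G,j}(X).\tag{6}$$
The expectation replaces each power of an entry of $X$ by a Hermite polynomial. Direct summation computes $W_j$ in time $O(N^{D/2+1})$.

For $l\ne j$ and an $n_l\times n_l$ matrix $W$, define the weighted partial trace
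$$\mathrm{Tr}_{j,l}(X',X'';W)=\mathrm{Mat}_j(X')^\top\,\mathrm{Mat}_j(X''\times_lW).$$

We keep the stages independent by Gaussian cloning [3]. Given $0<\tau_0<\tau$, put $\tau_1^2=(\tau^2-\tau_0^2)/7$ and $\mu=\tau_1N^{1/4}$. Combine $X$ with seven fresh noise tensors using an orthogonal matrix whose first column is $(\tau_0,\tau_1,\ldots,\tau_1)/\tau$. This gives
$$X^{(0)}=\tau_0N^{1/4}S+Z^{(0)},\qquad X^{(i)}=\mu S+Z^{(i)},\quad i\in[7],\tag{7}$$
with independent standard Gaussian noise tensors.

---
**Algorithm 1** Network tracing

**Input:** $X,\mathcal C,\tau,\tau_0,D$

1. Form $X^{(0)},\ldots,X^{(7)}$ as in (7).
2. $W\leftarrow W_1(X^{(0)};\tau_0)$.
3. **Return** $Q=\Pi_r\big(\mathrm{Tr}_{2,1}(X^{(1)},X^{(2)};W)\big)$.
---

**Theorem 2.1.** *Assume (A1)–(A3). If $D$ and $\tau_0<\tau$ are fixed and*
$$\liminf_{n_1\to\infty}\Phi_D(\tau_0)>(130/\tau_1^2)^2,\tag{8}$$
*then Algorithm 1 partially recovers $P_2$. In particular, partial recovery is possible in polynomial time whenever $\lim_{D\to\infty}\liminf_{n_1\to\infty}\Phi_D(\tau_0)=\infty$ for some $\tau_0<\tau$.*

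## 3 Low-Degree Estimation

We next show that the same series limits every polynomial estimator. Let the factors be Gaussian. For a random matrix or tensor $A$, define
$$\rho_D(A)=\sup_{\deg\psi\le D}\frac{(\mathbf E\langle\psi(X),A\rangle)^2}{\mathbf E\|\psi(X)\|_F^2\;\mathbf E\|A\|_F^2},$$
where the entries of $\psi$ are arbitrary polynomials in the entries of $X$. The smallest relative mean squared error at degree $D$ is $1-\rho_D(A)$. For $A=U_jU_j^\top$, the constant estimator $\psi=I$ achieves the ratio $(1+o(1))r/n_j$.

**Theorem 3.1.** *Assume (A1), (A2) and Gaussian factors. For every $D$ and $j$, with $\tau'=\tau e^{kD/(4n_1)}$,*
$$\rho_D(U_jU_j^\top)\le\frac r{n_j}\Phi_D(\tau'),\qquad \rho_D(S)\le\frac r{\lambda^2}\Phi_{D+1}(\tau').\tag{9}$$
*For fixed $D$, the estimator $W_j(X;\tau)$ asymptotically attains the first bound, so*
$$\rho_D(U_jU_j^\top)=\frac r{n_j}\big(\Phi_D(\tau)+o(1)\big).\tag{10}$$

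The upper bounds start from the cumulant inequality of Schramm and Wein [22]. Theorem 2.1 concerns bounded $D$, while a meaningful lower bound needs growing $D$. The two theorems therefore need not meet for an arbitrary sequence of cores. We now show that they do meet for rings.

## 4 Tensor Rings

Let $\mathcal C$ be the core of (2). In a contraction, the bond index shared by axes $j$ and $j+1$ is constant along each face of type $j$. The two faces through the root edge give an identity matrix, and every other face gives a factor $m$. By (4),
$$M_{G,j}(\mathcal C)=m^{f-2-(k-2)d}I_r=m^{-h(G)}I_r .\tag{11}$$
This is the classical face count of matrix models and lattice topological field theory [8, 9]. Consequently,
$$\Phi_D(\tau)=1+\sum_{1\le d\le D/2}\tau^{4d}\sum_{h\ge0}b_{d,h}\,m^{-2h}.\tag{12}$$

To pass from partial to exact recovery, we adapt recursive unfolding [5, 20].

---
**Algorithm 2** Recursive unfolding for rings

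**Input:** $Q$ and $X^{(3)},\ldots,X^{(7)}$ from Algorithm 1

1. For $j\ne2$: $\hat P_j\leftarrow\Pi_r\big(\mathrm{Tr}_{j,2}(X^{(3)},X^{(4)};Q)\big)$.
2. $\hat P_2\leftarrow\Pi_r\big(\mathrm{Tr}_{2,1}(X^{(5)},X^{(6)};\hat P_1)\big)$.
3. **Return** $\hat P_1,\ldots,\hat P_k$ and $\hat S=\mu^{-1}X^{(7)}\times_1\hat P_1\cdots\times_k\hat P_k$.
---

**Theorem 4.1.** *Let $S$ be a tensor ring satisfying (A1) and (A3), and let $\tau>\tau_k$. There are $\tau_0$ and $D$, depending only on $k$ and $\tau$, for which Algorithms 1 and 2 exactly recover $P_1,\ldots,P_{k-1}$. If $n_k^2=o(N)$, they also exactly recover $P_k$. If in addition $m^{2k-2}=o(\sqrt N)$, then $\|\hat S-S\|_F/\|S\|_F\to0$ in probability.*

Let $F_k(z)=1+\sum_{d\ge1}b_{d,0}z^d$ be the generating function of planar colored graphs.

**Theorem 4.2.** *Let $S$ be a tensor ring satisfying (A1), with Gaussian factors and $m\to\infty$, and let $\tau<\tau_k$. There is $c=c(k,\tau)>0$ such that, if $D\to\infty$ and $D\le cm^2$, then for every $j\in[k]$,*
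$$\rho_D(U_jU_j^\top)=\frac{m^2}{n_j}\big(F_k(\tau^4)+o(1)\big)\to0,\qquad \rho_D(S)=O\Big(\frac{m^2}{\sqrt N}\Big)\to0 .$$

For order three,
$$F_3(z)=\frac{(1-8z)^{3/2}-1+12z+8z^2}{32z^2},\qquad F_3(1/8)=\frac54 .$$
The chain series $(1-\tau^4)^{-1}$ diverges on approaching its threshold, whereas $F_k(\tau^4)$ stays bounded. A growth constant also sets an algorithmic threshold in network correlation testing, where Mao, Wu, Xu and Yu [18] count trees.

The assumption $m\to\infty$ is needed. Requiring colors 1 and 2 to form a single cycle leaves $((2d-1)!!)^{k-2}\ge(d/e)^{(k-2)d}$ graphs, each of genus at most $(k-2)d$. Hence
$$\Phi_{2d}(\tau)\ge\Big(\tau^4\big(d/(em^2)\big)^{k-2}\Big)^d .$$
For fixed $m$ and any $\tau>0$, condition (8) therefore holds with $D\le C(k,\tau)m^2$. This matches the order of the degree bound in Theorem 4.2.

The exponent of our running time grows as $\tau\downarrow\tau_k$. We do not know whether a single exponent suffices for all $\tau>\tau_k$, and we make no claim at $\tau=\tau_k$.

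## Appendix

*Proof of Lemma 1.2.* We encode a graph $G$ of genus $h\ge1$ by a slightly larger planar graph and a small amount of further data. The first step adapts the breadth-first planarization method of [4, 6].

**Cutting.** Fix an integer $L\ge1$ and a breadth-first tree of $G$. Group its levels into slabs of $L$ consecutive levels, the first and last possibly shorter. For one of the $L$ possible offsets, at most $kd/L$ edges join different slabs. Delete those edges.

Let $G_i$ be the subgraph of the original graph induced by the first $i$ slabs. Let $A_i$ be the image of its cycle space in $H_1(\Sigma_G;\mathbb F_2)$, with $A_0=0$. The numbers $h_i=\dim A_i-\dim A_{i-1}$ sum to $h$. Choose $h_i$ fundamental cycles of $G_i$, relative to the breadth-first tree, that span $A_i$ modulo $A_{i-1}$. Each has at most $2L$ vertices in slab $i$. Delete all edges at those vertices, for every $i$.

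Every surviving cycle lies in one slab, and cycles in different slabs are disjoint. Suppose $\gamma$ and $\gamma'$ survive in slab $i$, possibly with $\gamma=\gamma'$. Then $\gamma$ is homologous to a sum of cycles of $G_{i-1}$ and cycles chosen for slab $i$. All of these are vertex-disjoint from $\gamma'$. Hence the mod 2 intersection form vanishes on the surviving cycle space.

Restore edges between components, without creating cycles, until we have a connected spanning subgraph $G'$. Cap the boundary circles of a thin neighborhood of $G'$ with disks, which we call *holes*. The resulting closed surface has zero intersection form, so it is a sphere. The deleted edges leave $s$ colored half-edges, or *stubs*, pointing into the holes, where
$$s\le2kd,\qquad s\le s_0:=2kd/L+4kLh.$$

**Completing.** Walk around the boundary of a hole. The type of the adjacent face of $G$ changes only at a stub, and a stub of color $j$ exchanges types $j-1$ and $j$. Thus the stubs describe a closed walk on the cycle $\mathbb Z_k$.

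If two consecutive stubs have the same color, join them inside the hole. Otherwise the walk never backtracks, so any $k$ consecutive stubs carry all colors in cyclic order. In that case, join $k$ consecutive stubs to a new vertex inside the hole. Both operations match the face types on either side of the new edges, and both leave a shorter closed walk.

Repeating gives a planar colored graph $\bar G$ with the same root and at most $2d+s/k$ vertices. It has at most $4kd$ half-edges. Mark the $s$ that were stubs. Then $G'$ is the component of the root after deleting every edge with a marked half.

**Regluing.** Fix $G'$ and its stubs, and suppose $\nu$ holes carry $s_1,\ldots,s_\nu>0$ stubs. Let $\Gamma$ be an $s\times s$ GOE matrix with off-diagonal variance $1/s$. Wick's formula gives
$$\mathbf E\prod_{i=1}^{\nu}\frac1s\operatorname{tr}\Gamma^{s_i}=\sum s^{\nu'-\nu-s/2}.$$
The sum is over pairings of the stubs by straight or twisted bands, and $\nu'$ counts the boundary circles that replace the $\nu$ holes. The exponent is the change in Euler characteristic, so it equals $-h$ when the resulting surface has genus $h$. The left side is at most $\mathbf E\|\Gamma\|_2^s\le C^s$ for an absolute constant $C\ge1$. Therefore at most $C^s(2kd)^h$ regluings have genus $h$.

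**Counting.** By Lemma 1.1 there are at most $2g_k^{d+s}$ choices of $\bar G$. For any $\eta\in(0,1)$, there are at most $\binom{4kd}s\le(1+\eta)^{4kd}\eta^{-s}$ markings. Summing over $s\le s_0$,
$$b_{d,h}\le4g_k^d(1+\eta)^{4kd}(Cg_k/\eta)^{2kd/L+4kLh}(2kd)^h .$$
Choose $\eta$ small, and then $L$ large. $\square$

We next prove two lemmas on contractions. For nonempty $G$, let $G^+$ be obtained by subdividing the root edge with a new vertex $o$.

**Lemma A.1.** *Place an order-$k$ tensor $T_x$ at each vertex $x$ of $G$, and a matrix $T_o$ at $o$.*

*(a) The matrix obtained by contracting $G$ with its root edge cut has operator norm at most $\prod_{x\ne o}\|T_x\|_{\mathrm u}$.*

*(b) Let $B$ be a connected proper subset of the vertices of $G^+$. Choose $x_0\in B$, with $x_0=o$ if $o\in B$. At least two edges leave $B$, and the tensor $T_B$ obtained by contracting the edges inside $B$ satisfies*
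$$\|T_B\|_F\le\|T_{x_0}\|_F\prod_{x\in B\setminus\{x_0\}}\|T_x\|_{\mathrm u}.$$

*Proof.* Any two edges at a vertex of $G$ lie on a two-colored cycle. So $G$ and $G^+$ have no cut vertices and no bridges. In particular, at least two edges leave $B$.

We use the $st$-numbering theorem [16]: a connected graph without cut vertices can be ordered, with any prescribed distinct first and last vertices, so that every other vertex has both an earlier and a later neighbor. When we contract in this order, each such vertex acts as one of its unfoldings tensored with an identity.

For (a), take the ends of the root edge as first and last. Because of their open legs, they too act as unfoldings. For (b), merge the complement of $B$ into one vertex. The resulting graph has no cut vertex, since $B$ is connected. Order it from $x_0$ to the merged vertex. $\square$

In particular, $|t_G|\le1$ under (A2).

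**Lemma A.2.** *Let $X=\tau N^{1/4}S+Z$, where $S$ is deterministic and $\mathrm{Mat}_1(S)$ has rank at most $r\le n_1$. Fix $G,G'$ and $j$, and write $H_G=H_{G,j}$ and $d=d(G)$. With $C=C_0(G,\tau)(1+\|S\|_{\mathrm u})^{4d}$:*

*(a) $\mathbf EH_G(X)=\tau^{2d}M_{G,j}(S)$.*

*(b) $\operatorname{Var}\langle H_G(X),\Xi\rangle\le C\|\Xi\|_F^2/n_1$ for every deterministic matrix $\Xi$.*

*(c) $\mathbf E\|H_G(X)-H_G(Z)\|_F^2\le Cn_jr/n_1$.*

*(d) $n_j^{-1}\langle H_G(Z),H_{G'}(Z)\rangle\to\mathbf 1\{G=G'\}$ in $L^2$ as $n_1\to\infty$.*

*Proof.* Parts (a)–(c) are trivial for the empty graph. Otherwise, multilinearity gives $H_G(X)=\sum_AH^A$, where $H^A$ has $Z+\sqrt{-1}\widetilde Z$ on the vertex set $A$ and $\lambda S$ elsewhere. For $a\ge1$, the Wick product $\mathbf E_{\widetilde Z}\langle\Psi,(Z+\sqrt{-1}\widetilde Z)^{\otimes a}\rangle$ has mean zero and second moment at most $a!\|\Psi\|_F^2$ [11]. This proves (a).

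For (b), place $\Xi$ at $o$ and let $A\ne\emptyset$. Write $n_e$ for the axis length belonging to the color of an edge $e$. The coefficient tensor $\Psi$ of $\langle H^A,\Xi\rangle$ is $\tau^{2d-|A|}N^{-|A|/4}$ times a tensor product. That product contains one identity matrix for each edge of $G^+$ inside $A$, and one tensor $T_B$ for each component $B$ of $G^+-A$. Since
$$N^{|A|/2}=\prod_{e\text{ inside }A}n_e\prod_{e\text{ leaving }A}n_e^{1/2},$$
we obtain
$$\mathbf E\langle H^A,\Xi\rangle^2\le C_0\prod_B\Big(\|T_B\|_F^2\prod_{e\text{ leaving }B}n_e^{-1/2}\Big).\tag{13}$$
Apply Lemma A.1(b) and $\|S\|_F^2\le r\|S\|_{\mathrm u}^2$. Apart from powers of $\|S\|_{\mathrm u}$, the component containing $o$ contributes at most $\|\Xi\|_F^2/n_1$, and each other component at most $r/n_1\le1$. This proves (b).

For (c), leave the two edges at $o$ open. An open edge ending in $A$ contributes an identity matrix, of squared norm $n_j$. The same calculation bounds $\mathbf E\|H^A\|_F^2$ by $n_j$ times the right side of (13). Now $B$ ranges over the components of $G^+-A-o$, and edges to $o$ count as leaving $B$. Unless $A$ contains every vertex of $G$, there is at least one component, which supplies the factor $r/n_1$.

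For (d), the case of two empty graphs is trivial. If exactly one is empty, use (a) and (b) with $S=0$ and $\Xi=I$. Otherwise, the inner product links the two cut graphs by two *joining edges* of color $j$. Put $d'=d(G')$ and let $q\in\{1,2\}$. By Wick's formula, the $q$-th moment of the inner product is
$$N^{-q(d+d')/2}\sum_\omega\prod_{l=1}^kn_l^{c_l(\omega)}.$$
Here $\omega$ ranges over perfect matchings of the vertices of the $2q$ graphs with no pair inside one graph. The number $c_l(\omega)$ counts cycles alternating between pairs of $\omega$ and edges of color $l$.

There are $q(d+d')$ edges of each color, and only the $2q$ joining edges can be the sole edge of such a cycle. Hence
$$c_l(\omega)\le q(d+d')/2+q\,\mathbf 1\{l=j\}.$$
Equality for all $l$ forces $\omega$ to match the ends of every joining edge, and forces all other cycles to have exactly two edges. A colored graph stays connected when its root edge is cut. So, within each of the $q$ factors, $\omega$ is then a rooted isomorphism from $G$ to $G'$. There is one such $\omega$ if $G=G'$, contributing $n_j^q$, and none otherwise. Each of the boundedly many other terms is at most $n_j^qn_1^{-1/2}$. $\square$

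We record two consequences for $W_j=W_j(X;\tau)$ at fixed $D$, conditionally on the factors. Let $V_l=U_l(U_l^\top U_l)^{-1/2}$ and $\delta=\max_l\|U_l^\top U_l-I\|_2$, so that $\|U_l-V_l\|_2\le\delta$. Replace the factors by the $V_l$ one vertex at a time. Lemmas A.1(a) and A.2(a) give $\|\mathbf EW_j\|_2=O(1)$ and, in operator norm,
$$P_j(\mathbf EW_j)P_j=V_j\Big(\sum_{G\in\mathcal G_D}\tau^{4d(G)}t_GM_{G,j}(\mathcal C)\Big)V_j^\top+O(\delta).\tag{14}$$
The matrix in parentheses has trace $r\Phi_D(\tau)$. Lemma A.2(c,d) gives
$$n_j^{-1}\|W_j\|_F^2-\Phi_D(\tau)\to0\quad\text{in }L^1.\tag{15}$$
The implied constants grow at most polynomially in $\delta$, so these estimates may also be averaged over Gaussian factors.

*Proof of Theorem 2.1.* Condition on the factors, and write $S_j=\mathrm{Mat}_j(S)$. By (A2) and (A3), $\|S\|_{\mathrm u}\le1+o(1)$ and $S_j^\top S_j=P_j+o(1)$.

We first bound the noise in a general weighted partial trace. Let $X',X''$ be two of the tensors of strength $\mu$ in (7), with noise unfoldings $Z',Z''$ along axis $j$. Let $W$ be independent of both. Let $R=W\otimes I$ denote the action of $\times_lW$ on that unfolding. Then
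$$\mu^{-2}\mathrm{Tr}_{j,l}(X',X'';W)=S_j^\top RS_j+E_1+E_2,\tag{16}$$
where $E_1=\mu^{-2}Z'^\top RZ''$ and $E_2=\mu^{-1}(Z'^\top RS_j+S_j^\top RZ'')$.

Let $A$ be a fixed matrix and $\mathcal Z$ a standard Gaussian matrix with $n$ columns. Chevet's inequality and Gaussian concentration give $\|A\mathcal Z\|_2\le\|A\|_F+2\sqrt n\|A\|_2$ with probability at least $1-e^{-n/2}$. If $A$ has rank at most $n$, this bound is at most $3\sqrt n\|A\|_2$. Applying it to $Z''$ and $Z'$ in turn, with probability tending to one,
$$\begin{aligned}\|E_1\|_2&\le3\mu^{-2}\big(\sqrt{N/n_l}\,\|W\|_F+2n_j\|W\|_2\big),\\ \|E_2\|_2&\le3\mu^{-1}\sqrt{n_j}\,\big(\|RS_j\|_2+\|R^\top S_j\|_2\big).\end{aligned}\tag{17}$$

We also use an elementary identity. Suppose $Y=T+E$ and $PT=T$ for a projector $P$. If $\hat V,\Lambda,\hat V'$ hold the first $s$ left singular vectors, singular values and right singular vectors of $Y$, with $\Lambda$ invertible, then
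$$(I-P)\hat V=(I-P)E\hat V'\Lambda^{-1}.\tag{18}$$

Now take $(j,l)=(2,1)$ and $W$ from Algorithm 1. Put $\Phi=\Phi_D(\tau_0)$, which is bounded and at least one. Let $Y$ be the matrix (16), and split $S_2^\top RS_2=T+E_3$ with $T=S_2^\top(\mathbf ER)S_2$.

- The matrix $T$ has rank at most $r$, satisfies $P_2T=T$, and has bounded operator norm. By (14), $\operatorname{tr}T=\langle\mathbf EW,S_1^\top S_1\rangle=r(\Phi+o(1))$.
- By (15), $\|W\|_F^2\le2\Phi n_1$ with probability tending to one. Since $n_1n_2^2\le N$, (17) and (8) then give $\|E_1\|_2\le9\sqrt{2\Phi}/\tau_1^2\le\Phi/10$.
- Summing Lemma A.2(b) over an orthonormal basis gives $\mathbf E\|WP_1\|_F^2+\mathbf E\|P_1W\|_F^2=O(r)$. Also $\|RS_2\|_F\le\|WP_1\|_F\|S\|_{\mathrm u}$, and likewise for $R^\top$. Hence $\mathbf E\|E_2\|_F^2=O(rn_2/\mu^2)=o(r)$.
- Entry $(a,b)$ of $E_3$ is $\langle W-\mathbf EW,\Xi_{ab}\rangle$, where the $\Xi_{ab}$ are the blocks of $\mathrm{Mat}_{\{1,2\}}(S)^\top\mathrm{Mat}_{\{1,2\}}(S)$. Their squared Frobenius norms sum to at most $\|S\|_{\mathrm u}^2\|S\|_F^2=O(r)$. By Lemma A.2(b), $\mathbf E\|E_3\|_F^2=O(r/n_1)=o(1)$.

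By the first point, $T$ has at least $2cr$ singular values above $\Phi/2$, for some constant $c>0$. By the last two, $E_2+E_3$ has $o_P(r)$ singular values above $\Phi/10$. Weyl's inequalities therefore give $\sigma_s(Y)\ge3\Phi/10$ for $s=\lceil cr\rceil\le r$, with probability tending to one. By (18),
$$\|(I-P_2)\hat V\|_F\le\frac{\sqrt s\,\Phi/10+o_P(\sqrt r)}{3\Phi/10}\le\frac{\sqrt s}2$$
with probability tending to one. On this event, $\operatorname{tr}(P_2Q)\ge3cr/4$. $\square$

*Proof of Theorem 3.1.* Theorem 2.2 of [22] concerns a random signal observed in independent standard Gaussian noise, and a scalar estimand $x$, all with finite moments. It states that
$$\sup_{\deg\psi\le D}\frac{(\mathbf E\,\psi x)^2}{\mathbf E\psi^2}\le\sum_{|\alpha|\le D}\frac{\kappa_\alpha^2}{\alpha!},$$
where $\kappa_\alpha$ is the joint cumulant of $x$ and $\alpha_i$ copies of each signal coordinate $i$. Apply it to each entry of $A$ and use Cauchy–Schwarz:
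$$\rho_D(A)\,\mathbf E\|A\|_F^2\le\sum_{p=0}^D\frac{\lambda^{2p}}{p!}\|K_p\|_F^2,\tag{19}$$
where $K_p$ is the joint cumulant tensor of $A$ and $p$ copies of $S$.

Take $A=U_jU_j^\top$. The term $p=0$ equals $r^2/n_j$. A joint cumulant of products of centered Gaussians is the sum over those Wick pairings that connect all the products. Hence $K_p=0$ for odd $p$.

For $p=2d\ge2$, a connected pairing $\pi$ is a graph $G^+$ with $A$ at $o$ and the other $2d$ vertices labeled. Each colored graph arises from exactly $(2d)!$ pairings. Summing over the core indices gives
$$K_{2d}=\frac r{n_jN^d}\sum_\pi t_{G(\pi)}\Delta_\pi,$$
where $\Delta_\pi$ is the product of Kronecker deltas identifying the paired row indices of the factors.

We have $\langle\Delta_\pi,\Delta_{\pi'}\rangle=\prod_ln_l^{c_l}$, where $c_l$ counts the cycles in the union of the two color-$l$ matchings. For a fixed matching of $2q$ points, the sum of $n^{\#\text{cycles}}$ over all second matchings is
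$$n(n+2)\cdots(n+2q-2)\le n^qe^{q(q-1)/n}.$$
Here $q=d+1$ for color $j$ and $q=d$ otherwise, and $d+1\le D$. So the Gram matrix of the $\Delta_\pi$ has row sums, and hence operator norm, at most $n_jN^de^{kdD/n_1}$. Therefore
$$\frac{\lambda^{4d}}{(2d)!}\|K_{2d}\|_F^2\le\frac{r^2}{n_j}\,\tau'^{4d}\sum_{d(G)=d}t_G^2 .$$
Since $\mathbf E\|U_jU_j^\top\|_F^2=r(1+(r+1)/n_j)$, the first bound in (9) follows.

For $A=S$, the estimand is itself the root vertex, and only $p=2d-1$ contributes. Each graph arises from $p!$ pairings, each with coefficient $rt_GN^{-d}$. The row sums are at most $N^de^{kdD/n_1}$. The corresponding term of (19) is thus at most $r^2\lambda^{-2}\tau'^{4d}\sum_{d(G)=d}t_G^2$. As $\mathbf E\|S\|_F^2=r$, the second bound follows.

For fixed $D$, averaging (14) and (15) over the factors gives
$$\mathbf E\langle W_j,U_jU_j^\top\rangle=r(\Phi_D(\tau)+o(1)),\qquad\mathbf E\|W_j\|_F^2=n_j(\Phi_D(\tau)+o(1)).$$
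Together with (9) and $\tau'\to\tau$, this proves (10). $\square$

*Proof of Theorem 4.1.* Choose $\tau_0\in(\tau_k,\tau)$. By (12) and Lemma 1.1,
$$\Phi_D(\tau_0)\ge\sum_{1\le d\le D/2}b_{d,0}\tau_0^{4d}\to\infty\qquad(D\to\infty),$$
uniformly in $m$. Fix $D$ satisfying (8), and keep the notation of the proof of Theorem 2.1. By (11) and (14), $P_1(\mathbf EW)P_1=\Phi P_1+o(1)$. Hence $T=\Phi P_2+o(1)$ in operator norm.

For rings, $E_2$ is also small in operator norm. Contract axes 1 and 2 of the core with $m\times m$ matrices $x,y$ of unit Frobenius norm. The result has Frobenius norm $\|xy\|_F/\sqrt m\le m^{-1/2}$. Thus contracting axis 2 of $S$ with any unit vector leaves a tensor whose axis-1 unfolding has operator norm $O(m^{-1/2})$. It follows that
$$\|RS_2\|_2=O(m^{-1/2})\|WP_1\|_F=O_P(\sqrt m),$$
and likewise for $R^\top$. By (17),
$$\|E_2\|_2=O_P\big((n_2^2m^2/N)^{1/4}\big)=O_P\big((r/n_1)^{1/4}\big)=o_P(1).$$
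So $\|Y-\Phi P_2\|_2\le\Phi/3$ with probability tending to one. Projectors of equal rank satisfy $\|P-Q\|_2=\|(I-P)Q\|_2$, and (18) gives $\|Q-P_2\|_2\le1/2$.

Each of the first two steps of Algorithm 2 uses (16) with an independent rank-$r$ projector $W$. Suppose $\|W-P_l\|_2\le1/2$. Then $P_lWP_l\succeq\frac34P_l$, so for large $n_1$,
$$S_j^\top RS_j\succeq\tfrac34S_j^\top S_j\succeq\tfrac12P_j .$$
By (17),
$$\|E_1+E_2\|_2=O_P\Big(\sqrt{r/n_l}+n_j/\sqrt N+(n_j/\sqrt N)^{1/2}\Big).$$
This vanishes when $n_j^2=o(N)$, which always holds for $j<k$ because $n_j^2\le N/n_1$. In that case (18) gives exact recovery of $P_j$. Apply this first with $(l,W)=(2,Q)$, and then with $(l,W)=(1,\hat P_1)$.

Finally, $Z^{(7)}$ is independent of the projectors, so
$$\|\hat S-S\|_F\le\|S\|_F\sum_j\|\hat P_j-P_j\|_2+O_P(r^{k/2}/\mu).$$
Since $\|S\|_F^2\sim r=m^2$, the last assertion follows. $\square$

*Proof of Theorem 4.2.* Choose $\varepsilon>0$ with $(g_k+\varepsilon)\tau^4<1$. Take $K$ from Lemma 1.2 and set $c=1/(2K)$. Since $D\le cm^2=o(n_1)$, we have $\tau'\to\tau$.

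For $d\le D$ we have $Kd/m^2\le1/2$, and Lemma 1.2 gives
$$\sum_{h\ge1}b_{d,h}m^{-2h}\le\frac{8Kd}{m^2}(g_k+\varepsilon)^d .$$
Substituting into (12),
$$\Phi_{D+1}(\tau')\le F_k(\tau'^4)+\frac{8K}{m^2}\sum_{d\ge1}d\big((g_k+\varepsilon)\tau'^4\big)^d=F_k(\tau^4)+o(1).$$
Both upper bounds now follow from (9).

For the matching lower bound, fix $D_0$. Eventually $D\ge D_0$, so (10) and (12) give
$$\liminf_{n_1\to\infty}\frac{n_j}{m^2}\,\rho_D(U_jU_j^\top)\ge1+\sum_{1\le d\le D_0/2}b_{d,0}\tau^{4d}.$$
Letting $D_0\to\infty$ completes the proof. $\square$
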